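# Worst-Case List Decoding Beyond the Spark in Deterministic Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spark of a sensing matrix limits unique recovery, as minimum distance does for a code. This paper shows that list decoding remains possible far beyond this limit. For every $M\times N$ matrix with unit-norm columns and coherence $\mu$, and every noiseless measurement vector, the $k$-sparse solutions have at most $\exp(O((1+k^2\mu^2)\log^2N))$ distinct supports. A deterministic algorithm lists them in $\mathrm{poly}(M)\exp(O((1+k^2\mu^2)\log^5N))$ exact arithmetic operations. Binary self-dual codes show that both exponents are optimal up to logarithmic factors. The bound also identifies the spark as the error exponent of average-case recovery. For a unit-norm tight frame with $\mu=O(M^{-1/2})$, $N=M^{O(1)}$ and spark $d\le M/\log^8M$, columns selected independently with probability $p\le(1-\varepsilon)M/N$ are linearly dependent with probability $p^{(1+o(1))d}$. For spikes and Walsh functions, this probability is determined up to a factor $1+o(1)$.**

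## I. Introduction

Noiseless compressed sensing (CS) seeks a $k$-sparse vector $\alpha$ from the measurements $f=\Phi\alpha$, where $\Phi$ is an $M\times N$ matrix. If the columns have coherence $\mu$, the solution is unique for $k<\frac12(1+1/\mu)$ [2]. Jafarpour, Duarte and Calderbank [1] used self-dual codes to show that uniqueness does fail at $k\asymp\sqrt M$ for the extended Delsarte-Goethals frames (EDGFs), although most vectors remain recoverable up to $k\asymp M/\log N$. They compared this gap with decoding beyond the minimum distance of a code. The comparison raises two questions.

**Worst-case list decoding:** Once uniqueness fails, how many sparse solutions can one measurement vector have, and can they be found? List versions of sparse approximation were introduced by Abo Khamis, Gilbert, Ngo and Rudra [4], who bound lists in which the reuse of columns is restricted. For unrestricted lists beyond the spark, we know of no general bound substantially better than the trivial one, $\exp(O(k\log N))$.

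**Average-case reliability:** The minimum distance of a code governs its error floor. Does the spark do the same? The guarantees used in [1] fail with polynomially small probability [5], [6], and recent work enlarges the range of $k$ in which Basis Pursuit succeeds [8], [9]. For spikes and sines, Tropp [7] showed that $c(\delta)M$ random columns are dependent with probability at most $\exp(-M^{1/2-\delta})$. He also observed that the Dirac comb rules out an exponent larger than $1/2$.

This paper answers both questions.

(i) For every matrix of coherence $\mu$ and every $f$, the $k$-sparse solutions have at most $\exp(O((1+k^2\mu^2)\log^2N))$ supports (Theorem 4.1). When $\mu=O(M^{-1/2})$, this is quasi-polynomial for $k=O(\sqrt M)$ and is $e^{o(k)}$ for $\sqrt M\le k=o(M/\log^2N)$.

(ii) The list can be computed within the same bound, up to a factor $\mathrm{poly}(M)$ and with $\log^5N$ in place of $\log^2N$ (Theorem 4.2). Lists of size $2^{k^2\mu^2}$ do occur (Theorem 4.3).

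(iii) For incoherent tight frames of polynomial size and spark $d\le M/\log^8M$, a Bernoulli($p$) set of columns is dependent with probability $p^{(1+o(1))d}$ whenever its expected size is at most $(1-\varepsilon)M$ (Theorem 5.1). For spikes and Walsh functions, a dependent set almost always owes its dependence to a single Dirac comb (Theorem 6.1).

Statement (i) is an analogue of the weight distribution bounds for Reed-Muller codes [10] and the circuit counts for regular matroids [11]. The exponent $k^2/M$ also arises in certifying restricted isometry for random matrices [12]. Our proof borrows Maurey's sampling method and the two-stage entropy estimate associated with it [13], [14], as well as the language of containers [15].

These tools locate only the large entries of a solution. Its support also depends on arbitrarily small entries, and projecting out the columns already found can destroy incoherence. The new step is an accounting argument showing that the total cost of this loss is $O(1+k^2\mu^2)$, however many scales the entries occupy.

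Section II fixes notation. Section III shows how to describe part of a support cheaply, and Section IV proves (i) and (ii). Sections V and VI prove (iii).

## II. Background and Notation

### A. Sparse Representations

Throughout, $\Phi\in\mathbb C^{M\times N}$ has unit-norm columns $\varphi_j$, with $N\ge2$ and $|\varphi_j^\dagger\varphi_l|\le\mu$ for $j\ne l$. Put $\Delta\doteq\Phi^\dagger\Phi-I$. A *representation* of $f$ is a vector $\alpha$ with $\Phi\alpha=f$.

For a set $T$ of columns, $\Phi_T$ is the corresponding submatrix and $\mathrm{null}(T)$ is the dimension of its kernel. A *circuit* is a minimal dependent set of columns, and so is the support of a representation of $0$. The *spark* is the least size of a circuit.

Logarithms are natural. The letters $c,C$ denote positive constants, which are absolute before Section V. Running times count exact arithmetic operations, square roots and comparisons.

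*Lemma 2.1:* Let $|T|=n$.

I. At most $4n^2\mu^2$ eigenvalues of $\Phi_T^\dagger\Phi_T$ lie in $[0,\frac12]$, and $\mathrm{null}(T)\le n^2\mu^2$. In particular, the spark is at least $1/\mu$.

II. The representations of $f$ supported in $T$ have at most $(N+1)^{\mathrm{null}(T)}$ supports. These can be listed by solving that many linear systems.

*Proof:* Part I follows from $\|\Phi_T^\dagger\Phi_T-I\|_F^2\le n^2\mu^2$.

For Part II, the representations supported in $T$, if any exist, form an affine space of dimension $\mathrm{null}(T)$. Let $J\subset T$ be the zero set of one of them, and let $L$ be the affine subspace on which the coordinates in $J$ vanish. Then $J$ is exactly the set of coordinates in $T$ that vanish on all of $L$. Moreover, $L$ is cut out by at most $\mathrm{null}(T)$ coordinate equations. ■

### B. Dirac Combs and Delsarte-Goethals Frames

Let $G$ be an abelian group of order $M$. Let $F$ be the unitary matrix whose columns are its normalized characters, and put $\Phi_G\doteq[I,F]$. The null vectors of $\Phi_G$ are the vectors $[g;-F^\dagger g]$.

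A *Dirac comb* is a nonzero multiple of a character restricted to a coset of a subgroup $U$. Its spectrum is a coset of $U^\perp$, so its null vector has $|U|+M/|U|$ nonzero entries. Each subgroup gives $M$ such supports.

For $G=\mathbb F_2^m$ we write $\Phi_0=[I,\bar H_M]$, where $\bar H_M$ is the normalized Hadamard matrix. For even $m$, the indicator $v$ of a self-dual code of length $m$ is $\sqrt M$-sparse and satisfies $\bar H_Mv=v$ [1].

The EDGF of order $r$ is a union of orthonormal bases with $N=M^{r+2}+M$ and coherence at most $2^r/\sqrt M$ [1], [3]. It contains $\Phi_0$. A subspace of dimension $\lfloor m/2\rfloor$ therefore shows that its spark is at most $3\sqrt{M/2}$.

## III. Describing Part of a Support

Fix $f$ and $1\le k\le N$. Replacing $\mu$ by $\max(\mu,1/k)$, we may assume $1/k\le\mu\le1$. Define
$$K\doteq k^2\mu^2\ge1,\qquad\theta\doteq k\mu^2=K/k.$$
Let $\Pi_T$ be the orthogonal projection onto the span of $f$ and the columns in $T$. For $j\notin T$, define the *leverage*, *excess* and *price* of column $j$ by
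$$\ell_T(j)\doteq\|\Pi_T\varphi_j\|^2,\qquad\nu_T(j)\doteq(\ell_T(j)-25\theta)_+,\qquad\lambda_T(j)\doteq25\theta+\nu_T(j).$$
All three are nondecreasing in $T$. They extend to sets of columns by summation.

The first lemma bounds the total excess.

*Lemma 3.1:* If $|T|\le6k$, then $\nu_T(T^c)\le145K$. Consequently $\lambda_T(S\setminus T)\le170K$ whenever $|S|\le k$.

*Proof:* Write $\Pi_T=\Pi_0+\Pi_1$, where $\Pi_1$ projects onto the eigenspaces of $\Phi_T\Phi_T^\dagger$ with eigenvalue greater than $\frac12$. For $j\notin T$,
$$\|\Pi_1\varphi_j\|^2\le2\|\Phi_T^\dagger\varphi_j\|^2\le12\theta.$$
By Lemma 2.1, $\Pi_0$ has rank $D\le144K+1\le145K$.

For any set $X$, the trace of $\Pi_0\Phi_X\Phi_X^\dagger$ is at most the sum of the $D$ largest eigenvalues of $\Phi_X\Phi_X^\dagger$. Hence
$$\sum_{j\in X}\|\Pi_0\varphi_j\|^2\le D+\sqrt D\,\|\Phi_X^\dagger\Phi_X-I\|_F\le D+\sqrt D\,\mu|X|\le D+13\theta|X|.$$
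Taking $X=\{j\notin T:\nu_T(j)>0\}$ gives $\nu_T(X)\le D$. ■

Next we show that new columns of any sparse representation can be specified at a cost proportional to their price. A *word* is a self-delimiting string over a fixed alphabet of $4N+2$ letters.

*Lemma 3.2:* There are a constant $C_1$ and a decoding rule with the following property. Let $|T|\le6k$, and let $S\not\subset T$ be the support of a $k$-sparse representation of $f$. Then some word of length $n\ge1$ decodes to a nonempty set $X\subset S\setminus T$ with
$$n\le C_1\lambda_T(X)\log N.\tag{1}$$
The rule uses only the word and $\Phi,f,k,\mu,T$. It takes $\mathrm{poly}(M,N,n)$ operations.

*Proof:* All indices below lie outside $T$, and $\lambda_j=\lambda_T(j)$. Let $g$ be the representation with its entries in $T$ set to zero, scaled so that
$$\sum_j\sqrt{\lambda_j}\,\big(|\mathrm{Re}\,g_j|+|\mathrm{Im}\,g_j|\big)=1.$$
There is then a random pair $(L,\omega)$, with $\omega\in\{\pm1,\pm i\}$, such that $\mathbb E[\omega\mathbf 1_{L=j}]=\sqrt{\lambda_j}\,g_j$ for all $j$. Define
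$$u_j=\frac{g_j}{\sqrt{\lambda_j}},\qquad v_j=\frac{\Pi_T\varphi_j}{\sqrt{\lambda_j}},\qquad\Gamma_{jl}=\frac{\Delta_{jl}}{\sqrt{\lambda_j\lambda_l}}.$$
We have $\|v_j\|\le1$ and $|\Gamma_{jl}|\le\mu/(25\theta)=1/(25\sqrt K)$.

The vector $z=\Phi g$ lies in the range of $\Pi_T$, so $z=\mathbb E[\omega v_L]$. The identity $g=\Phi^\dagger z-\Delta g$ now reads
$$u_j=v_j^\dagger z-\mathbb E[\omega\Gamma_{jL}].\tag{2}$$
In particular $|u_j|<2$.

*Choice of a level.* Let $\tau$ range over the numbers $1,\frac12,\frac14,\dots$ that are at least $1/(2000K)$. Put $a(\tau)=\lambda_T(\{j:|u_j|\ge\tau\})$.

The normalization gives $\sum_j\lambda_j|u_j|\ge1/\sqrt2$. By Lemma 3.1, the entries below the smallest level contribute at most $170K/(1000K)$ to this sum. The others contribute at most $\sum_\tau2\tau a(\tau)$. Therefore $\sum_\tau\tau a(\tau)\ge\frac14$.

Since $K\le N^2$, we also have $\sum_\tau\big(\frac1{\log N}+\frac1{K\tau}\big)\le C$. Comparing the two sums gives a level $\tau$ with
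$$s_\tau\doteq\frac1\tau+\frac{\log N}{K\tau^2}\le Ca(\tau)\log N.\tag{3}$$

*Approximation at that level.* Draw $s=\lceil Cs_\tau\rceil$ independent copies $(L_t,\omega_t)$ of $(L,\omega)$, and let $\tilde z=s^{-1}\sum_t\omega_tv_{L_t}$. Then $\mathbb E\|z-\tilde z\|^2\le1/s$. By the inequalities of Markov and Hoeffding, for large $C$ some sample satisfies
$$\|z-\tilde z\|^2\le\frac3s,\qquad\max_j\Big|\frac1s\sum_t\omega_t\Gamma_{jL_t}-\mathbb E[\omega\Gamma_{jL}]\Big|\le\frac\tau8.$$

Now correct $\tilde z$ greedily. While some $j$ has $|v_j^\dagger(z-\tilde z)|>\tau/4$, choose $\omega\in\{\pm1,\pm i\}$ with $\mathrm{Re}\big(\bar\omega v_j^\dagger(z-\tilde z)\big)\ge\tau/8$, and add $\tau\omega v_j/8$ to $\tilde z$. Each correction lowers $\|z-\tilde z\|^2$ by at least $\tau^2/64$. Since $s\ge1/\tau$, there are at most $192/(s\tau^2)\le192s$ corrections.

*The word.* Substituting the final $\tilde z$ and the sample averages into (2) gives a vector $\tilde u$ with $\|\tilde u-u\|_\infty\le3\tau/8$. Let $X=\{j:|\tilde u_j|\ge\tau/2\}$. Then
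$$\{j:|u_j|\ge\tau\}\subset X\subset S\setminus T,$$
so $\lambda_T(X)\ge a(\tau)>0$. The word records $\log_2(1/\tau)$ in unary, then the sample, then the corrections. Its length is $O(s_\tau)$, and (3) gives (1). ■

## IV. The List of Sparse Representations

Repeated use of Lemma 3.2 reveals a whole support. The total price may be large, however, because each step can raise the leverage of the remaining columns.

The remedy is to admit without description every column that probably belongs to the support. A column that is not admitted probably lies outside the support. Such columns tend to keep their excess until the end, where Lemma 3.1 bounds the total.

*Theorem 4.1 (List size):* For every $\Phi$, $f$ and $k$, there is a family of at most
$$\exp\big(C(1+k^2\mu^2)\log^2N\big)\tag{4}$$
sets of size at most $4k$ such that every $k$-sparse representation of $f$ is supported in one of them. The number of supports of these representations obeys a bound of the same form. So does the number of circuits of size at most $k$.

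*Proof:* Let $\mathcal F$ be any nonempty family of supports of $k$-sparse representations of $f$, and let $S$ be uniform on $\mathcal F$. We define random words $W_1,\dots,W_k$ recursively. Starting from $T_{-1}=\emptyset$, put
$$\pi_t(j)=\Pr[j\in S\mid W_1,\dots,W_t],\qquad T_t=T_{t-1}\cup\{j:\pi_t(j)\ge\tfrac12\}.$$
If $S\subset T_t$ or $|T_t|>4k$, let $W_{t+1}$ and $X_{t+1}$ be empty. Otherwise let them be a fixed choice of word and set from Lemma 3.2 for the pair $(S,T_t)$.

Since $\sum_j\pi_t(j)\le k$, each step adds at most $2k$ columns. Once $|T_t|>4k$, the words carry no information and $T_t$ stops changing. Hence $|T_t|\le6k$ always.

We have $\pi_{t+1}=1$ on $X_{t+1}$, so $X_{t+1}\subset T_{t+1}$ and the sets $X_t$ are disjoint subsets of $S$. It follows that $S\subset T_k$ whenever $|T_k|\le4k$.

*Size of $T_k$.* Conditioned on entering at time $t$, column $j$ belongs to $S$ with probability at least $\frac12$. Summing over $t$ and $j$ gives
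$$\mathbb E|T_k|\le2k.\tag{5}$$

*Total price.* Define
$$Y_t=\sum_{j\notin T_t}\nu_{T_t}(j)\big(1-2\pi_t(j)\big),\qquad Y_t'=\sum_{j\notin T_t}\nu_{T_t}(j)\big(1-2\pi_{t+1}(j)\big).$$
Lemma 3.1 gives $0\le Y_t\le145K$. Each $\pi_t(j)$ is a martingale and $T_t$ is determined by the first $t$ words, so $\mathbb EY_t'=\mathbb EY_t$.

The terms of $Y_t'$ are of three kinds.

- For $j\in X_{t+1}$, the term equals $-\nu_{T_t}(j)$.
- For any other $j\in T_{t+1}\setminus T_t$, the term is nonpositive.
- For $j\notin T_{t+1}$, the term is at most the corresponding term of $Y_{t+1}$, because $\nu$ is nondecreasing and $\pi_{t+1}(j)<\frac12$.

Thus $\nu_{T_t}(X_{t+1})\le Y_{t+1}-Y_t'$. Taking expectations and summing over $t$,
$$\mathbb E\sum_{t<k}\lambda_{T_t}(X_{t+1})\le25\theta k+145K=170K.\tag{6}$$

*Counting.* By (5), (6) and Markov's inequality, with probability at least $\frac14$ we have $|T_k|\le4k$ and total price at most $680K$. On this event $S\subset T_k$, and by (1) the words have total length $O(K\log N)$.

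For fixed $\mathcal F$, the words determine $T_k$. Hence $\exp(O(K\log^2N))$ sets of size at most $4k$ cover a quarter of $\mathcal F$. Remove the covered supports and repeat. Since $|\mathcal F|\le2^N$, at most $3N$ repetitions are needed, which proves (4).

By Lemma 2.1, each of these sets contains at most $(N+1)^{16K}$ supports. The statement about circuits is the case $f=0$. ■

The probabilities $\pi_t$ depend on the unknown list. To obtain an algorithm, we replace them by a small number of decisions about batches of columns.

*Theorem 4.2 (List decoding):* Given $\Phi$, $f$ and $k$, a deterministic algorithm lists the supports of all $k$-sparse representations of $f$ in
$$\mathrm{poly}(M)\exp\big(C(1+k^2\mu^2)\log^5N\big)$$
operations. In particular, it finds a sparsest representation whenever a $k$-sparse one exists.

*Proof:* Let $R=\lceil\log_2N\rceil$ and $\delta=1/(2C_1R^2\log N)$. For $0\le b\le R$, put
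$$\sigma_b=50\theta\,2^b,\qquad\gamma_b=\frac14+\frac b{4R}.$$

We first describe a run that knows a support $S$. It starts with $T=\emptyset$. The *level* $b_j$ of a column $j\notin T$ is the least $b$ with $\ell_T(j)\le\sigma_b$. Such a $b$ exists because $\theta\ge1/N$. We have $\lambda_T(j)\le\sigma_{b_j}$, and $\sigma_{b_j}\le4\nu_T(j)$ if $b_j\ge1$.

Each column also has a *grade* $a_j\le b_j$, initially $0$. For $a<b$, the *batch* of type $(a,b)$ is the set $J$ of columns outside $T$ with grade $a$ and level $b$. It is *full* if $\sigma_b|J|\ge\delta$.

Until $S\subset T$, the run takes the first full batch $J$, if there is one, and performs one of the following steps.

1. *Accept.* If $|J\cap S|\ge\gamma_a|J|$, add $J$ to $T$.
2. *Promote.* If $|J\cap S|<\gamma_a|J|$, raise the grades in $J$ to $b$.
3. *Describe.* If no batch is full, add to $T$ the set $X$ from Lemma 3.2.

Throughout the run, $|T|\le4|T\cap S|\le4k$. There are at most $k$ steps of types 1 and 3, and at most $NR$ of type 2.

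Consider the potential
$$Y=\sum_{j\notin T,\ a_j\ge1}\sigma_{a_j}\big(\gamma_{a_j}-\mathbf 1_{j\in S}\big).$$
It starts at $0$, and Lemma 3.1 gives $Y\le2\nu_T(T^c)\le290K$. An acceptance does not decrease $Y$. A promotion increases it by at least
$$\sigma_b\big(\gamma_b|J|-|J\cap S|\big)-\sigma_a\big(\gamma_a|J|-|J\cap S|\big)\ge\sigma_b(\gamma_b-\gamma_a)|J|\ge\frac\delta{4R}.$$
A description increases it by at least $\frac12\sigma(X)$, where $\sigma(X)=\sum_{j\in X,\,a_j\ge1}\sigma_{a_j}$. Consequently there are $O(KR/\delta)=O(K\log^4N)$ promotions, and the values $\sigma(X)$ sum to at most $580K$.

When no batch is full, the columns with $a_j<b_j$ have total price at most $R^2\delta$. Inequality (1) then gives
$$n\le C_1\big(50\theta|X|+\sigma(X)\big)\log N+\tfrac12.$$
Since $n\ge1$, the last term can be dropped at the cost of a factor $2$. The words of a run therefore have total length $O(K\log N)$.

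A run can be replayed without knowledge of $S$ from its number of steps, the positions of its promotions, and its words. There are $\exp(O(K\log^5N))$ possibilities for these data. The algorithm replays all of them and discards those that are malformed or give $|T|>4k$. It then applies Lemma 2.1 to each remaining $T$ and keeps the supports of size at most $k$. ■

We now show that neither factor in the exponent of (4) can be dropped.

*Theorem 4.3 (Lower bounds):* Let $M=2^m$ and $\Phi=\Phi_0$, so that $\mu=M^{-1/2}$.

I. There are at least $2^{(m^2-1)/4}$ supports of null vectors of size at most $3\sqrt{M/2}$.

II. Let $K=2^j$, where $0\le j\le m$ and $m-j$ is even, and let $k=\sqrt{KM}$. Then some $f$ has $k$-sparse representations on at least $2^K=2^{k^2\mu^2}$ distinct supports, each linearly independent.

*Proof:* For Part I, take the combs of the subspaces of dimension $a=\lfloor m/2\rfloor$. There are at least $2^{a(m-a)}$ such subspaces.

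For Part II, let $\Psi=[I,\bar H_K]$. The Cauchy-Binet formula gives $\sum_{|J|=K}|\det\Psi_J|^2=2^K$. Each term is at most $1$, so at least $2^K$ sets $J$ are bases.

Choose $f'$ outside every proper subspace spanned by columns of $\Psi$. Its expansion $[a_1;a_2]$ in a basis $J$ has support exactly $J$. Let $v$ be the indicator of a self-dual code $\mathcal C$ of length $m-j$. Since $\bar H_M=\bar H_K\otimes\bar H_{M/K}$, the vector $[a_1\otimes v;a_2\otimes v]$ represents $f=f'\otimes v$. Its support is $J\times\mathcal C$, which has size $k$.

Independence of $J$ means that the cross-Gram matrix between its spikes and its Walsh functions has norm less than $1$. Tensoring with a submatrix of $\bar H_{M/K}$ preserves this property. ■

## V. The Error Floor of Incoherent Tight Frames

Let $S_p$ contain each column independently with probability $p$. We treat short and long circuits separately, as is done in passing from bit error to block error for Reed-Muller codes [16].

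Theorem 4.1 controls the short circuits. For the long ones we need a bound on the mean nullity. It comes from a moment calculation of the kind used for MANOVA limit laws [17].

*Lemma 5.1:* Let $\Phi$ be a tight frame with redundancy $\rho=N/M>1$ and $\mu\le c_0/\sqrt M$. If $p\rho\le1$ and $q\ge2$ is even, then
$$\mathbb E\,\mathrm{null}(S_p)\le\Big(\frac{c_0q}{1-p}\Big)^q+2M(p\rho)^{q/2}.$$

*Proof:* Let $\Xi$ be the diagonal matrix with entries $\mathbf 1_{j\in S_p}-p$. Both $\Xi+pI$ and $(\Delta+I)/\rho$ are orthogonal projections, and the second has rank $M$.

By the two-subspace theorem [18], $\mathbb C^N$ is an orthogonal sum of common invariant lines and planes, and both projections have rank one on each plane. So there are at most $M$ planes.

On a line, $\Delta\Xi$ is a real scalar. On a plane, it has real trace and determinant $\beta^2=(\rho-1)p(1-p)$. Hence $\Delta\Xi$ has at most $2M$ nonreal eigenvalues, all of modulus $\beta$. Every null vector supported in $S_p$ is an eigenvector with eigenvalue $-(1-p)$. Since $q$ is even,
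$$\mathrm{tr}(\Delta\Xi)^q\ge(1-p)^q\,\mathrm{null}(S_p)-2M\beta^q.$$

In the expansion of the trace, a term has nonzero mean only if each of its indices occurs at least twice. A term with $v\le q/2$ distinct indices has mean at most $\mu^qp^v$ in modulus. There are at most $q^q$ patterns of coincidences among the indices, and $pN\le M$. Therefore
$$\mathbb E\,\mathrm{tr}(\Delta\Xi)^q\le q^q\mu^qM^{q/2}\le(c_0q)^q.$$
Finally, $\beta^2/(1-p)^2=(p\rho-p)/(1-p)\le p\rho$. ■

*Theorem 5.1 (Error floor):* Fix $c_0\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(c_0,\varepsilon)$ such that the following holds for all large $M$. Let $\Phi$ be a unit-norm tight frame with $\mu\le c_0/\sqrt M$, $N\le M^{c_0}$ and spark $d\le M/\log^8M$. Let $0<p\le(1-\varepsilon)M/N$, and put $\eta=Cd^2\log^2M/M$. Then

I. $\ p^d\le\Pr[S_p\text{ is dependent}]\le p^de^\eta$. In particular, this probability is $p^{(1+o(1))d}$.

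II. The probability that $S_p$ contains a circuit of size greater than $d+\eta$ is $o(p^d)$.

The $o(\cdot)$ terms are uniform in $\Phi$ and $p$ as $M\to\infty$.

*Proof:* A single smallest circuit gives the lower bound.

*Short circuits.* We have $d\ge\sqrt M/c_0$. By Theorem 4.1, there are at most $e^{Bw^2}$ circuits of size $w\ge d$, where $B=C'\log^2M/M$ and $C'$ depends only on $c_0$. Put $w_0=\varepsilon/(4B)$. Since $p\le e^{-\varepsilon}$, the expected number of circuits in $S_p$ of a size $w\in[d,w_0]$ is at most
$$e^{Bw^2}p^w\le p^de^{Bd^2}e^{(2Bw_0-\varepsilon)(w-d)}=p^de^{Bd^2}e^{-\varepsilon(w-d)/2}.\tag{7}$$

*Long circuits.* We claim that $S_p$ contains a circuit of size greater than $w_0$ with probability at most $p^{2d}$. If $p<N^{-2}$, the union bound gives
$$\sum_{w>w_0}(Np)^w\le2p^{w_0/2}\le p^{2d}.$$

Otherwise let $p'=(1-\varepsilon/2)M/N$. Obtain $S_p$ from $S_{p'}$ by keeping each column with probability $p/p'\le1-\varepsilon/2$. Put
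$$D=\frac{\varepsilon w_0}{4\log(N+1)}\asymp\frac M{\log^3M}.$$
Lemma 5.1 with $q=2\lceil\sqrt{\log M}\rceil$ gives $\mathbb E\,\mathrm{null}(S_{p'})\le D/2$ for large $M$.

We use the Bernstein form of the bounded differences inequality [19]. If a function of $N$ independent Bernoulli($p'$) variables changes by at most $1$ when one variable changes, then it exceeds its mean by $t$ with probability at most $\exp(-t^2/(2Np'+2t/3))$. The nullity is such a function, so
$$\Pr[\mathrm{null}(S_{p'})>D]\le\exp(-cM/\log^6M).$$

If $\mathrm{null}(S_{p'})\le D$, then $S_{p'}$ contains at most $(N+1)^D=e^{\varepsilon w_0/4}$ circuits by Lemma 2.1. Each long circuit survives in $S_p$ with probability at most $e^{-\varepsilon w_0/2}$. The total probability is thus at most
$$\exp(-cM/\log^6M)+e^{-\varepsilon w_0/4}.$$
This proves the claim, because $p^{2d}\ge\exp(-4c_0M/\log^7M)$.

Finally, $Bd^2\to\infty$ and $p^d\to0$. Summing (7) over $w\ge d$ and adding the long circuits gives Part I. Summing instead over $w>d+4Bd^2/\varepsilon$ gives Part II. ■

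*Corollary 5.1:* Under the same hypotheses, let $\alpha$ have support $S_p$. Suppose that, given $S_p$, its nonzero entries have a joint density. Then $\alpha$ fails to be the unique sparsest representation of $\Phi\alpha$ with probability $p^{(1+o(1))d}$.

*Proof:* If $S_p$ is dependent, a sparser representation exists. This gives the lower bound.

Suppose instead that $S_p\cup\{j\}$ is independent for every $j$. Then no other set of at most $|S_p|$ columns has a span containing that of $S_p$, so $\alpha$ is almost surely the unique sparsest representation. For each $j$,
$$\Pr[S_p\cup\{j\}\text{ is dependent}]\le p^{-1}\Pr[S_p\text{ is dependent}].$$
The failure probability is therefore at most $Np^{d-1}e^\eta$. ■

*Remark 5.1:* Every EDGF of fixed order satisfies the hypotheses with $d=\Theta(\sqrt M)$. Its probability of dependence is thus $p^d\exp(O(\log^2M))$ for every expected sparsity up to $(1-\varepsilon)M$.

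## VI. Exact Asymptotics for Spikes and Characters

For $\Phi_G$, we can identify all the circuits that Theorem 5.1 leaves in play.

Let $P$ project onto the functions supported in $A\subset G$, and let $Q$ project onto those with spectrum in $B$. The intersection $V(A,B)$ of their ranges satisfies the Donoho-Stark bound [20]
$$\dim V(A,B)\le\mathrm{tr}(PQP)=|A||B|/M.\tag{8}$$
The next lemma combines (8) with the translation device of Amrein and Berthier [21].

*Lemma 6.1:* If $g\ne0$ has support $A$ and spectrum $B$ with $|A||B|\le\frac54M$, then $g$ is a Dirac comb.

*Proof:* Let $\kappa=|A||B|/M$. Let $U$ be the subgroup of those $u$ for which $g(\cdot-u)$ is a multiple of $g$. Then $A$ is a union of cosets of $U$.

Put $r(u)=|A\cap(A+u)|$. If $u\notin U$, then $V(A\cup(A+u),B)$ has dimension at least $2$. By (8),
$$r(u)\le(2-2/\kappa)|A|\le\tfrac25|A|.$$

The convolution kernel $h$ of $Q$ satisfies $|h(u)|\le|B|/M$ and $\sum_u|h(u)|^2=|B|/M$. Since $PQPg=g$,
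$$1\le\|PQP\|_F^2=\sum_ur(u)|h(u)|^2\le\frac25\kappa+\frac35\kappa^2\frac{|U|}{|A|}.$$
If $|U|\le|A|/2$, the right side is at most $\frac12+\frac{15}{32}<1$. So $A$ is a single coset. As a common eigenfunction of the translations by $U$, the function $g$ is a multiple of a character on that coset. ■

*Theorem 6.1:* Fix $\varepsilon\in(0,1)$. Let $G$ be an abelian group of order $M\to\infty$ having a subgroup $U_0$ with $|U_0|+M/|U_0|\le2.2\sqrt M$. This includes every abelian group whose order is a square or a power of $2$. For the frame $\Phi_G$, uniformly in $0<p\le(1-\varepsilon)/2$,
$$\Pr[S_p\text{ is dependent}]=(1+o(1))\,M\sum_{U\le G}p^{|U|+M/|U|}.\tag{9}$$
Conditioned on dependence, with probability $1-o(1)$ the kernel of the selected columns is spanned by the null vector of one Dirac comb.

*Proof:* The spark satisfies $d\le2.2\sqrt M$, so $d+\eta\le\sqrt{5M}$ for large $M$. If $|A|+|B|\le\sqrt{5M}$, then $|A||B|\le\frac54M$. By Lemma 6.1 and Theorem 5.1, outside an event of probability $o(p^d)$ every circuit in $S_p$ is the support of a comb.

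Let $\Sigma$ denote $M$ times the sum in (9). It is the expected number of comb supports in $S_p$. A smallest circuit is such a support, so $\Sigma\ge p^d$.

Each subgroup has at most $\log_2M$ generators, so there are $\exp(O(\log^2M))$ comb supports. By (8), the union of two distinct ones has at least $2\sqrt{2M}\ge d+0.6\sqrt M$ columns. The expected number of pairs of comb supports in $S_p$ is therefore $o(p^d)$.

By the Bonferroni inequalities, $S_p$ contains exactly one comb support with probability $\Sigma-o(p^d)$, and more than one with probability $o(p^d)$. A set containing exactly one circuit has nullity one. Both assertions follow. ■

*Remark 6.1:* For $\Phi_0$ with $m$ even, (9) becomes
$$\Pr[S_p\text{ is dependent}]=(1+o(1))\,M\binom m{m/2}_2\,p^{2\sqrt M},$$
where the Gaussian binomial coefficient is of order $2^{m^2/4}$. The factor $e^\eta=\exp(O(\log^2M))$ in Theorem 5.1 is therefore sharp for this frame, up to the constant in its exponent.

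## VII. Conclusion

Incoherence constrains sparse representations well after it stops guaranteeing uniqueness. In the worst case over matrices and measurements, the list size and the time needed to compute the list are exponential in $k^2\mu^2$, up to logarithmic factors in the exponent. For the tight frames of Theorem 5.1, which include the EDGFs of fixed order, the spark is the exact error exponent up to expected sparsity $(1-\varepsilon)M$.

All these results concern exact measurements, and the error exponent is that of the sparsest-solution decoder. Noisy measurements, the error exponent of Basis Pursuit and the critical case $pN=M$ are not treated here.

## References

[1] S. Jafarpour, M. F. Duarte, and R. Calderbank. Beyond worst-case reconstruction in deterministic compressed sensing. *Proc. IEEE ISIT*, 2012.

[2] D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization. *Proc. Nat. Acad. Sci.*, Vol. 100, 2003.

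[3] R. Calderbank, S. Howard, and S. Jafarpour. Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property. *IEEE J. Sel. Topics Signal Process.*, Vol. 4, 2010.

[4] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra. Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190, 2014.

[5] E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, Vol. 37, 2009.

[6] J. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, Vol. 25, 2008.

[7] J. Tropp. On the linear independence of spikes and sines. *J. Fourier Anal. Appl.*, Vol. 14, 2008.

[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557.

[9] A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.

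[10] T. Kaufman, S. Lovett, and E. Porat. Weight distribution and list-decoding size of Reed-Muller codes. *IEEE Trans. Inf. Theory*, Vol. 58, 2012.

[11] R. Gurjar and N. K. Vishnoi. On the number of circuits in regular matroids (with connections to lattices and codes). *Proc. ACM-SIAM SODA*, 2019.

[12] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inf. Theory*, Vol. 67, 2021.

[13] B. Carl. Inequalities of Bernstein-Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, Vol. 35, 1985.

[14] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, Vol. 61, 2008.

[15] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, Vol. 201, 2015.

[16] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke. Reed-Muller codes achieve capacity on erasure channels. *IEEE Trans. Inf. Theory*, Vol. 63, 2017.

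[17] D. Kunisky. Generic MANOVA limit theorems for products of projections. Preprint, 2023.

[18] P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.*, Vol. 144, 1969.

[19] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998.

[20] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, Vol. 49, 1989.

[21] W. O. Amrein and A. M. Berthier. On support properties of $L^p$-functions and their Fourier transforms. *J. Funct. Anal.*, Vol. 24, 1977.
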